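\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bS}{\mathbb S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{Adversarial Robustness Can Require Feature Learning:\\ A Sharp Law for Lazy Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Ullah, Mianjy and Arora showed that lazily trained two-layer networks inherit the adversarial examples of their random initialization. We determine the limit that laziness itself places on robustness, for every architecture and training algorithm. For isoperimetric classes in dimension $d$, the best robust radius of a lazy model is essentially the distance by which the classes must be moved to equalize their low-order moments. For classes with noisy, symmetric, independent components whose moments first differ at order $j\ge4$, a lazy model of norm $B$ has robust radius $O((\log B/\sqrt d)^{1-2/j})$, and this is attained up to a factor $\log d$. Polynomial norm suffices for vanishing test error, but a constant radius takes norm $\exp(\tilde\Theta(\sqrt d))$. On the same tasks, noisy SGD outside the lazy regime finds a two-layer ReLU network with constant robust radius in polynomial time, without adversarial training.
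\end{abstract}

\section{Introduction}

Neural networks that classify clean data almost perfectly can often be fooled by very small changes to their input \cite{szegedy}. A theory of this phenomenon should say which part of the learning pipeline is responsible, and what must change for the problem to go away.

Random networks are by now well understood: a perturbation of relative size about $1/\sqrt d$ flips their output \cite{ds,bcgt,bbc,mw,dm}. Wang et al.~\cite{wang} carried this over to trained two-layer ReLU networks in the \emph{lazy regime} \cite{cob}. There each of the $m$ neurons stays within $C_0/\sqrt m$ of its initial value, and the network acts as a linear model on fixed features. They suggested that robustness may be out of reach in this regime, and asked how it depends on the distance travelled by the weights.

Their theorem leaves this open, because the vulnerability it detects comes from the initialization. For constant $C_0$, training barely changes the large input gradient of the random initial function. The argument no longer applies if that function is subtracted, or if $C_0$ is a large polynomial in $d$. Both changes keep the model lazy and efficiently trainable. With polynomial budgets, lazy adversarial training even fits well-separated training sets robustly \cite{zhang}, and kernel machines are more robust than standard networks on several benchmarks \cite{yadav}. \emph{Are fixed features themselves an obstacle to robustness on tasks that they learn accurately, and does learning the features remove it?}

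We answer both questions affirmatively. First, for general isoperimetric classes, we bound the best robust radius of lazy models from above and below by the cost of equalizing the low-order moments of the classes. Second, we bound this cost in terms of cumulants, and compute it up to a logarithm for classes with independent components. Third, we prove that noisy SGD outside the lazy regime learns those classes with constant robust radius in polynomial time.

For example, suppose the task is to tell a Gaussian vector from a noisy vertex of a rotated cube with the same covariance. For inputs of unit norm, our results give the following picture.
\begin{center}
\begin{tabular}{lcc}
\toprule
Model & Clean error & Robust radius\\
\midrule
Best lazy model of polynomial norm & $o(1)$ & $\tilde\Theta(d^{-1/4})$\\
Best lazy model of norm $\exp(d^{\,t})$, $0<t\le 1/2$ & $o(1)$ & $\tilde\Theta(d^{\,t/2-1/4})$\\
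Feature learning in polynomial time & $o(1)$ & $\Theta(1)$\\
\bottomrule
\end{tabular}
\end{center}
The reason is that a lazy model of norm $B$ sees only $O(\log B)$ moments of the data. Here an adversary can cheaply forge the moments beyond the second by turning a few components into outliers. A ReLU aligned with a component grows only linearly and resists such outliers, but the alignment has to be learned.

Section~\ref{sec:prelim} sets up the problem and reviews earlier work. Section~\ref{sec:main} states the results, Section~\ref{sec:sketch} explains the proofs, and Section~\ref{sec:conc} lists open questions. Complete proofs are in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean or Hilbert norm, $\bS$ for the unit sphere of $\R^d$, and $\|\xi\|_{L^p}=(\E\|\xi\|^p)^{1/p}$. For a function, $\|f\|_\infty=\sup_{\bS}|f|$. The space of polynomials of degree at most $k$ on $\bS$ is $\cP_k$. All functions are Borel, and $d$ is sufficiently large. The constants $c,C>0$ may change from line to line. They depend only on the constant $A$ or the laws $\pi_\pm$ introduced below. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log d$.

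\subsection{Problem Setup}

The label $y$ is uniform on $\{\pm1\}$, the raw input is $z\in\R^d\setminus\{0\}$, and the normalized input is $x=z/\|z\|$. We write $z_\pm$ and $x_\pm$ for the inputs conditioned on the label. Throughout, the classes are \emph{isoperimetric}: $\E\|z_y\|^2=1$, $\|\E z_y\|\le1/3$, and for every $1$-Lipschitz $g$,
\[
\bP\big(|g(z_y)-\E g(z_y)|\ge t\big)\le 2e^{-t\sqrt d/A}.
\]
The robust error of $f$ at radius $r$ and margin $\gamma$ is
\[
L_r^\gamma(f)=\bP\big(\exists x'\in\bS:\ \|x'-x\|\le r,\ yf(x')\le\gamma\big),
\]
and $L_r=L_r^0$ is the usual robust error. Keeping the adversary on the sphere only strengthens our negative results. It affects the positive ones by at most a factor of two, since the normalization of $x+\delta$ lies within $2\|\delta\|$ of $x$.

\begin{definition}[Lazy Family]
A set $\cF$ of functions on $\bS$ is \emph{lazy with size $B$ and remainder $\beta$} if the following holds. There are a map $\Phi$ from $\bS$ to the unit ball of a separable Hilbert space, and a function $\cE\ge0$ with spherical average at most $\beta$, such that every $f\in\cF$ satisfies
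\[
|f(x)-\langle\theta,\Phi(x)\rangle|\le\cE(x)\quad\text{for all }x\in\bS,
\]
for some $\theta$ with $\|\theta\|\le B$. For an orthogonal matrix $U$, let $\cF_U=\{x\mapsto f(Ux):f\in\cF\}$.
\end{definition}

We always take $U$ uniformly random, which expresses that the features were fixed without knowing the orientation of the data. For a rotation-invariant kernel, $\cF_U=\cF$. For a fully connected network with a Gaussian first layer, $\cF_U$ has the same law as $\cF$, so the randomness is just that of the initialization.

Norm balls of bounded kernels are lazy with $\beta=0$. So is the linearization of a network of any depth: if its output and parameter gradient are bounded by $G$ at initialization, and its parameters move by at most $R$, the size is at most $2G(1+R)$. For the network itself, $\beta$ accounts for the linearization error. Our running example is the model of \cite{wang},
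\[
f(x;a,W)=\frac1{\sqrt m}\sum_{s=1}^m a_s\sigma(w_s^\top x),\qquad \sigma(t)=\max\{t,0\},
\]
with independent uniform signs $a_s$ and initial weights $w_{s,0}\sim\mathcal N(0,I_d)$. We let $\cF(C_0,m)$ be the set of these networks with $\max_s\|w_s-w_{s,0}\|\le C_0/\sqrt m$.

\begin{definition}[Moment-Matching Radius]
An \emph{$r$-perturbation} of $x_y$ is a random point $x'_y\in\bS$, coupled with $x_y$, such that $\|x'_y-x_y\|\le r$ almost surely. Two perturbations are \emph{$(k,\eps)$-matched} if
\[
|\E q(x'_+)-\E q(x'_-)|\le\eps\|q\|_\infty\quad\text{for all }q\in\cP_k .
\]
Let $\rho(k,\eps)$ be the infimum of all $r$ for which $(k,\eps)$-matched $r$-perturbations exist.
\end{definition}

\begin{definition}[Independent Components]\label{def:ica}
Let $\pi_+\ne\pi_-$ be laws on $\R$ of variance one. Each is the law of a bounded symmetric variable plus an independent centered Gaussian of positive variance. The \emph{independent component task} is $z_y=Q\xi_y/\sqrt d$, where $\xi_y\sim\pi_y^{\otimes d}$ and $Q$ is an unknown orthogonal matrix. Its \emph{order} $j$ is the first order at which the moments of $\pi_+$ and $\pi_-$ differ.
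\end{definition}

The order is finite, even, and at least $4$. Such laws satisfy a log-Sobolev inequality \cite{zimmermann}. Hence $1$-Lipschitz functions of $\xi_y$ have Gaussian tails with dimension-free constants, and the classes are isoperimetric.

\subsection{Related Work}

\paragraph{Adversarial Examples.}
Besides \cite{wang}, two results are closest to ours. Fawzi, Fawzi and Frossard~\cite{fff} bound the robustness of linear and quadratic classifiers by the distance between the class means and between the second moment matrices. Theorems~\ref{thm:main} and~\ref{thm:cum} can be read as a counterpart for all degrees and all kernels, with a converse. Allen-Zhu and Li~\cite{azl} show, in a sparse coding model, that adversarial training of a two-layer network reaches an $\ell_\infty$ radius that its tangent kernel of polynomial width cannot. Their bound restricts the width, whereas ours restricts the norm. Our separation covers every feature map, is exponential and nearly tight, and needs no adversarial training.

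Other studies of random features and tangent kernels treat specific features in regression or interpolation problems \cite{db,bkm,hj}. Laws of robustness \cite{bs,shmalo} bound the Lipschitz constant of models that fit noisy labels, and they weaken as the model grows. Bubeck, Price and Razenshteyn~\cite{bpr} append a fragile copy of the label to a task that is hard for all statistical query algorithms. Our tasks have no such coordinate and can be robustly learned in polynomial time. For unrestricted classifiers, the optimal robust error is a transport cost \cite{bcm}, of which $\rho$ is a low-degree relaxation.

\paragraph{Kernels and Feature Learning.}
Many works separate kernels from networks in clean accuracy or in discriminating power \cite{ys,gmmm,dem}. The roles of higher cumulants and independent components are studied in \cite{szekely,ricci}. In our tasks both kinds of model are accurate, and only robustness separates them.

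Several of our tools are borrowed. Averaging a kernel over rotations appears in \cite{dlss}, and the low-degree behavior of kernels in \cite{gmmm}. Hiding a distribution by matching moments with outliers is used in \cite{dks}. The sensitivity of kurtosis to outliers is classical in independent component analysis \cite{hyvarinen}, as is local search for the components \cite{fjk}. Concentration of measure is used to amplify errors in \cite{gilmer,mdm}. Our comparison of noisy SGD with an idealized process follows the approach of \cite{as}.

\section{Main Results}\label{sec:main}

Our first theorem shows that the moment-matching radius governs the robustness of lazy models.

\begin{theorem}[Main Result]\label{thm:main}
Suppose the classes are isoperimetric.
\begin{enumerate}
\item[(a)] \textbf{Obstruction.} Let $\cF$ be lazy with size $B\in[d,e^{c\sqrt d}]$ and remainder $\beta$. Suppose that $\rho:=\rho(\lceil30\log B\rceil,B^{-2})<1/8$. With probability at least $1-C(B^{-1}+\beta)$ over $U$, every $f\in\cF_U$ satisfies
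\[
L_r^1(f)\ge\frac12-\frac1B\qquad\text{at}\qquad r=\rho+\frac{C\log B}{\sqrt d}.
\]
\item[(b)] \textbf{Attainment.} Let $1\le k\le d$, $0<\eps\le1/d$ and $B=d^{Ck}/\eps$. A rotation-invariant lazy family with size $B$ and remainder $0$ contains a polynomial $f$ with
\[
L_r^1(f)\le\eps\qquad\text{for all}\qquad 0\le r\le\rho(k,\eps)-\frac{C\log(1/\eps)}{\sqrt d}.
\]
If each class is invariant under $x\mapsto-x$ and $m\ge B^2$, then with probability at least $1-C/\sqrt d$ some network in $\cF(B,m)$ satisfies the same bound.
\end{enumerate}
\end{theorem}

Thus, for $B\ge d^C$ in the range of part (a), the best radius at size $B$ lies between $\rho(\lfloor c\log B/\log d\rfloor,B^{-1/2})$ and $\rho(\lceil30\log B\rceil,B^{-2})$, up to an additive $O(\log B/\sqrt d)$.

Part (a) concerns every member of the family. It therefore applies to adversarial training with an ideal attacker and unlimited data. The value $1/2$ cannot be improved, because a constant classifier attains it. Some scale for $f$ must be fixed, because a universal kernel approximates any continuous classifier after scaling it down. The margin plays this role, and margin $1/B$ can be handled by multiplying the family by $B$.

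\paragraph{Weakly Dependent Data.}
The radius $\rho$ is controlled by cumulants. Let $\kappa_n(z)$ be the $n$-th cumulant tensor of $z$. For a symmetric tensor, let $\|T\|_*=\min\{\sum_i|c_i|:T=\sum_ic_iv_i^{\otimes n},\ v_i\in\bS\}$.

\begin{theorem}\label{thm:cum}
For isoperimetric classes and every $k\ge1$,
\[
\rho(k,e^{-k})\le Ck^2\max_{1\le n\le3k}\left(\frac{\|\kappa_n(z_+)-\kappa_n(z_-)\|_*}{n!}\right)^{1/n}+\frac{Ck}{\sqrt d}.
\]
\end{theorem}

Suppose the absolute values of the entries of $\kappa_n(\sqrt d\,z_y)$ sum to at most $d(Cn)^{Cn}$ for all $n$. This holds, for instance, for centered random fields with a bounded range of dependence. By polarization, $\|T\|_*$ is at most $e^n$ times the sum of the absolute entries of $T$. So if the classes share their mean and covariance, lazy models of polynomial size have robust radius $\tilde O(d^{-1/6})$, however far apart the classes are.

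\paragraph{A Sharp Law.}
For independent components we obtain the whole trade-off between size and radius, and the attack produces actual misclassifications.

\begin{theorem}\label{thm:ica}
Consider an independent component task of order $j$.
\begin{enumerate}
\item[(a)] Let $\cF$ be lazy with size $B\in[d,e^{c\sqrt d}]$ and remainder $\beta$. With probability at least $1-C(B^{-1}+B^9\beta)$, every $f\in\cF_U$ with $\E|f(x)|\ge1/B$ satisfies
\[
L_r(f)\ge\frac12-\frac1B\qquad\text{at}\qquad r=C\left(\frac{\log B}{\sqrt d}\right)^{1-2/j}.
\]
With probability at least $1-C(B^{-1}+\beta)$, the same bound holds for $L_r^1(f)$ and every $f\in\cF_U$.
\item[(b)] Let $d^C\le B\le d^{\sqrt d}$ and $m\ge B^2$. With probability at least $1-C/\sqrt d$, some $f\in\cF(B,m)$ satisfies
\[
L_r^1(f)\le d^{-\omega(1)}\qquad\text{at}\qquad r=c\left(\frac{\log B}{\sqrt d\,\log d}\right)^{1-2/j}.
\]
\end{enumerate}
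\end{theorem}

Lazy training learns these tasks accurately. The construction for (b) with $B=d^C$ gives a margin of $d^{-O(1)}$ for the tangent features, outside a set of probability $d^{-\omega(1)}$. By \cite{jt}, gradient descent then reaches vanishing test error with polynomial width, time and samples, while staying in $\cF(d^{O(1)},m)$.

\paragraph{Distance from Initialization.}
Together with Theorem~\ref{thm:ica}(b), the next corollary answers the question of \cite{wang} about weight movement for these tasks. The robust radius grows only as a power of $\log C_0$.

\begin{corollary}\label{cor}
Consider an independent component task of order $j$. Let $d\le C_0\le e^{c\sqrt d}$, $r=C(\log C_0/\sqrt d)^{1-2/j}$ and $m\ge C_0^{24}$. With probability at least $1-C/\sqrt d$ over the initialization, every $f\in\cF(C_0,m)$ with expected logistic loss at most $\log2-1/C_0$ has $L_r(f)\ge1/2-1/C_0$. For the same bound on $L^1_r(f)$, it suffices that $m\ge dC_0^4$, with no condition on the loss.
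\end{corollary}

\paragraph{Feature Learning.}
We now train the same network from the same initialization, but with a small output scale $\alpha$, which takes it out of the lazy regime \cite{cob}. Each step uses a fresh batch of $n$ clean examples and a standard Gaussian matrix $G_t$:
\begin{equation}\label{eq:sgd}
W_{t+1}=W_t-\eta\,\nabla_W\frac1n\sum_{i=1}^n\log\Big(1+e^{-\alpha y_{t,i}f(z_{t,i};a,W_t)}\Big)+\varsigma G_t .
\end{equation}
After $N$ steps we return $\hat f=f(\cdot\,;a,W_N)-\hat b$, where $\hat b$ is the average of $f(z;a,W_N)$ over one more batch.

\begin{theorem}\label{thm:sgd}
Consider any independent component task, and let $Cd\log d\le m\le e^{cd}$. There are parameters $n,N,\eta,\alpha,\varsigma\in[m^{-C},m^C]$, not depending on $Q$, such that with probability at least $1-C/d$,
\[
L_r(\hat f)\le e^{-cd}\qquad\text{at}\qquad r=c .
\]
\end{theorem}

So width $O(d\log d)$ and polynomial time achieve what lazy families cannot achieve below size $e^{c\sqrt d}$. The use of raw inputs in \eqref{eq:sgd} does not affect this comparison. Theorem~\ref{thm:ica}(a) holds however $f$ is selected, and an attacker who faces raw inputs can first normalize them, at a cost of $O(\log B/\sqrt d)$ with probability $1-1/B$.

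\section{Proof Sketch}\label{sec:sketch}

The obstruction rests on a conflict between two facts. A robust classifier has opposite signs on the two perturbed classes. A lazy model has almost the same mean on both once their moments are matched. We state the main lemmas here and prove them in Appendix~\ref{app}.

\subsection{Bounding what fixed features can see}

\begin{lemma}\label{lem:obs}
Let $x'_\pm$ be $(k,\eps)$-matched $r$-perturbations. Put $\mu=\max_y\|\E x_y\|$ and
\[
\eps'=\eps+2\big(\mu+2r+Ck/\sqrt d\big)^{k/2}.
\]
Let $\cF$ be lazy with size $B\ge1$ and remainder $\beta$. Let $0<p\le1/B$ and $r'=r+C\log(2/p)/\sqrt d$. There is a random variable $Z=Z(U)\ge0$ with $\E Z\le B\eps'+8pB+6\beta$ and the following property. If $\gamma\in\{0,1\}$, $f\in\cF_U$ and $L^\gamma_{r'}(f)<1/2-1/B$, then
\[
2\gamma+\sum_{y=\pm1}\E\,|yf(x'_y)-\gamma|\le Z .
\]
\end{lemma}

\paragraph{Proof Sketch:} Expand the features in spherical harmonics. The low degrees cannot tell $x'_+$ from $x'_-$. The high degrees average out, because independent samples are far from parallel. So $f$ has almost equal means on the two classes. It must then be small on both, or err with probability at least $p$ on one. In the second case, isoperimetry spreads the error over nearly all of that class.

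\subsection{Bounding the cost of matching moments}

It suffices to match the moments of the raw inputs.

\begin{lemma}\label{lem:norm}
Let $z'_\pm\in\R^d$ be coupled with $z_\pm$, and suppose that $z'_+$ and $z'_-$ have equal moments up to order $3k$. If $\Delta:=\max_y\|z'_y-z_y\|_{L^{4k}}+k/\sqrt d\le c$, then there are $(k,e^{-11k})$-matched $C\Delta$-perturbations $x'_\pm$, with $x'_y=x_y$ whenever $z'_y=z_y$.
\end{lemma}

Theorem~\ref{thm:cum} follows by adding compound Poisson noise with prescribed cumulants. Independent components allow a sharper construction.

\begin{lemma}\label{lem:match}
For an independent component task of order $j$ and $1\le k\le c\sqrt d$, there are $(k,e^{-11k})$-matched $C(k/\sqrt d)^{1-2/j}$-perturbations such that the law of $x'_y$ is at least $e^{-8k}$ times the law of $x_y$.
\end{lemma}

\paragraph{Proof Sketch:} Replace each component, with probability about $\ell^{-j}$, by an outlier of size about $\ell$. This changes the $j$-th moment by a constant, at a mean squared cost of only $\ell^{2-j}$. An explicit interpolation formula gives outlier laws that correct $3k$ moments at once and have light tails. The right scale is $\ell\approx(d/k^2)^{1/j}$, which gives about $k^2$ outliers per input. Finally, extrapolating in the outlier rate lets the attack leave the input unchanged with probability $e^{-O(k)}$. A model that is tiny on the perturbed data is then tiny on the clean data too.

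\subsection{Building lazy networks}

Part (b) of Theorem~\ref{thm:main} uses a polynomial obtained by duality. Part (b) of Theorem~\ref{thm:ica} uses one built from Chebyshev polynomials. The next lemma turns them into networks.

\begin{lemma}\label{lem:net}
Each of the following holds with probability at least $1-C/\sqrt d$.
\begin{enumerate}
\item[(i)] If $C_0\ge d$, then $\cF(C_0,m)$ is lazy with size $2C_0$ and a random remainder $\beta$, where $\E\beta\le C_0^2/\sqrt m$.
\item[(ii)] Fix an even $q\in\cP_k$, where $1\le k\le d$. If $C_0\ge d^{Ck}\|q\|_\infty$ and $m\ge C_0^2$, then some $f\in\cF(C_0,m)$ has $\|f-3dq\|_\infty\le2d$. In particular $L^1_r(f)\le L^1_r(q)$ for all $r$.
\end{enumerate}
\end{lemma}

\subsection{Tracking the neurons outside the lazy regime}

Take $Q=I$ and $\xi=\sqrt d\,z$. For small $\alpha$, each rescaled neuron $v_s=w_s/\sqrt d$ approximately follows the gradient of $a_sJ$, where
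\[
J(v)=\E[y\,\sigma(v^\top\xi)].
\]
Call $v\in\R^d$ \emph{good} if its largest coordinate in absolute value is at most $d^{-0.4}\|v\|$, and every other coordinate is at most $1-1/\log d$ times as large.

\begin{lemma}\label{lem:flow}
There is a sign $a_*$, depending only on $\pi_\pm$, with the following property. Let $T=d^{\,j+3}$, $\zeta=T^{-2}$ and $a\in\{\pm1\}$. Let $v:[0,T]\to\R^d$ be Lipschitz, with $1/2\le\|v(0)\|\le2$ and $\|\dot v-a\nabla J(v)\|\le\zeta$ at almost all times when $\|v\|\ge1/4$. Then $aJ(v(T))\ge-3$. If $a=a_*$ and $v(0)$ is good, then $aJ(v(T))\ge cT$.
\end{lemma}

\paragraph{Proof Sketch:} On unit vectors with small coordinates, $J(u)$ is nearly proportional to $\sum_iu_i^j$. The leading coordinate of a good neuron therefore pulls away until it reaches a constant. From then on the neuron has constant correlation with the label, and its norm grows linearly. A constant fraction of the neurons behave this way, so the average neuron separates the class means by $cT$. By symmetry the neurons are spread isotropically, so this average is only $O(T/\sqrt d)$-Lipschitz in $\xi$. These two facts give Theorem~\ref{thm:sgd}.

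\section{Conclusion}\label{sec:conc}

The robustness of lazy models is governed by the cost of equalizing the low-order moments of the classes. For independent components this cost vanishes as the dimension grows, although the classes stay a constant distance apart. Lazy models then generalize but need exponential norm to be robust, while feature learning is robust in polynomial time.

Several questions remain. Our obstruction proves that adversarial examples exist, but unlike \cite{wang} it does not show that a gradient step finds them. A logarithmic gap separates the two parts of Theorem~\ref{thm:ica}. Theorem~\ref{thm:sgd} uses large batches, injected noise and a final centering step, and we have not optimized its exponents. It would be interesting to extend it to plain SGD, and to the dependent data covered by Theorem~\ref{thm:cum}.

\begin{thebibliography}{99}\small
\bibitem{as} E. Abbe and C. Sandon. Poly-time universality and limitations of deep learning. arXiv:2001.02992, 2020.
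\bibitem{azl} Z. Allen-Zhu and Y. Li. Feature purification: How adversarial training performs robust deep learning. \emph{FOCS}, 2021.
\bibitem{bbc} P. Bartlett, S. Bubeck and Y. Cherapanamjeri. Adversarial examples in multi-layer random ReLU networks. \emph{NeurIPS}, 2021.
\bibitem{bcm} A. N. Bhagoji, D. Cullina and P. Mittal. Lower bounds on adversarial robustness from optimal transport. \emph{NeurIPS}, 2019.
\bibitem{bkm} S. Bombari, S. Kiyani and M. Mondelli. Beyond the universal law of robustness: Sharper laws for random features and neural tangent kernels. \emph{ICML}, 2023.
\bibitem{bcgt} S. Bubeck, Y. Cherapanamjeri, G. Gidel and R. Tachet des Combes. A single gradient step finds adversarial examples on random two-layers neural networks. \emph{NeurIPS}, 2021.
\bibitem{bpr} S. Bubeck, E. Price and I. Razenshteyn. Adversarial examples from computational constraints. arXiv:1805.10204, 2018.
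\bibitem{bs} S. Bubeck and M. Sellke. A universal law of robustness via isoperimetry. \emph{NeurIPS}, 2021.
\bibitem{cob} L. Chizat, E. Oyallon and F. Bach. On lazy training in differentiable programming. \emph{NeurIPS}, 2019.
\bibitem{dlss} A. Daniely, N. Linial and S. Shalev-Shwartz. The complexity of learning halfspaces using generalized linear methods. \emph{COLT}, 2014.
\bibitem{dm} A. Daniely and I. Mehalel. Most convolutional networks suffer from small adversarial perturbations. arXiv:2602.03415, 2026.
\bibitem{ds} A. Daniely and H. Shacham. Most ReLU networks suffer from $\ell^2$ adversarial perturbations. \emph{NeurIPS}, 2020.
\bibitem{dks} I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}, 2017.
\bibitem{db} E. Dohmatob and A. Bietti. On the (non-)robustness of two-layer neural networks in different learning regimes. arXiv:2203.11864, 2022.
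\bibitem{dem} C. Domingo-Enrich and Y. Mroueh. Separation results between fixed-kernel and feature-learning probability metrics. \emph{NeurIPS}, 2021.
\bibitem{fff} A. Fawzi, O. Fawzi and P. Frossard. Analysis of classifiers' robustness to adversarial perturbations. \emph{Machine Learning}, 107, 2018.
\bibitem{fjk} A. Frieze, M. Jerrum and R. Kannan. Learning linear transformations. \emph{FOCS}, 1996.
\bibitem{gmmm} B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari. Linearized two-layers neural networks in high dimension. \emph{Annals of Statistics}, 49, 2021.
\bibitem{gilmer} J. Gilmer et al. Adversarial spheres. arXiv:1801.02774, 2018.
\bibitem{groemer} H. Groemer. \emph{Geometric Applications of Fourier Series and Spherical Harmonics}. Cambridge University Press, 1996.
\bibitem{hj} H. Hassani and A. Javanmard. The curse of overparametrization in adversarial training. \emph{Annals of Statistics}, 52, 2024.
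\bibitem{hyvarinen} A. Hyv\"arinen. Fast and robust fixed-point algorithms for independent component analysis. \emph{IEEE Transactions on Neural Networks}, 10, 1999.
\bibitem{jt} Z. Ji and M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. \emph{ICLR}, 2020.
\bibitem{mdm} S. Mahloujifar, D. Diochnos and M. Mahmoody. The curse of concentration in robust learning. \emph{AAAI}, 2019.
\bibitem{mw} A. Montanari and Y. Wu. Adversarial examples in random neural networks with general activations. \emph{Mathematical Statistics and Learning}, 6, 2023.
\bibitem{ricci} F. Ricci, L. Bardone and S. Goldt. Feature learning from non-Gaussian inputs: The case of independent component analysis in high dimensions. \emph{ICML}, 2025.
\bibitem{shmalo} Y. Shmalo. A law of robustness for two-layer neural networks with arbitrary weights. arXiv:2607.07778, 2026.
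\bibitem{szegedy} C. Szegedy et al. Intriguing properties of neural networks. \emph{ICLR}, 2014.
\bibitem{szekely} E. Sz\'ekely, L. Bardone, F. Gerace and S. Goldt. Learning from higher-order correlations, efficiently: Hypothesis tests, random features, and neural networks. \emph{NeurIPS}, 2024.
\bibitem{tropp} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12, 2012.
\bibitem{wang} Y. Wang, E. Ullah, P. Mianjy and R. Arora. Adversarial robustness is at odds with lazy training. \emph{NeurIPS}, 2022.
\bibitem{yadav} R. K. Yadav, T. Ghosh, S. Ahir, P. Pandit and A. Bhagoji. Adversarial robustness of kernel machines: A comprehensive analysis. arXiv:2611.07474, 2026.
\bibitem{ys} G. Yehudai and O. Shamir. On the power and limitations of random features for understanding neural networks. \emph{NeurIPS}, 2019.
\bibitem{zhang} Y. Zhang, O. Plevrakis, S. Du, X. Li, Z. Song and S. Arora. Over-parameterized adversarial training: An analysis overcoming the curse of dimensionality. \emph{NeurIPS}, 2020.
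\bibitem{zimmermann} D. Zimmermann. Logarithmic Sobolev inequalities for mollified compactly supported measures. \emph{Journal of Functional Analysis}, 265, 2013.
\end{thebibliography}

\appendix
\section{Proof of theorems}\label{app}

We first record what isoperimetry gives. Applied to the norm, it shows that $\|x_y-z_y\|=|\,\|z_y\|-1|$ has $L^p$ norm at most $Cp/\sqrt d$. Hence $\|\E x_y\|\le1/2$, and for $1$-Lipschitz $g$ and $p\ge1$,
\begin{equation}\label{eq:conc}
\|g(x_y)-\E g(x_y)\|_{L^p}\le Cp/\sqrt d .
\end{equation}
Applying the resulting exponential tail bound on both sides to $g=\operatorname{dist}(\cdot,S)$ gives, for $0<p\le1$,
\begin{equation}\label{eq:expand}
\bP(x_y\in S)\ge p\quad\Longrightarrow\quad\bP\Big(\operatorname{dist}(x_y,S)<\frac{C\log(2/p)}{\sqrt d}\Big)\ge1-p .
\end{equation}
For independent components, rotation invariance lets us take $Q=I$.

\subsection{The general law}

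\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Let $k=\lceil30\log B\rceil$. Take $(k,B^{-2})$-matched $r$-perturbations with $r\le\min\{1/8,\rho+d^{-1/2}\}$. Since $B\le e^{c\sqrt d}$, we have $\mu+2r+Ck/\sqrt d\le7/8$, so $\eps'\le3B^{-2}$ in Lemma~\ref{lem:obs}. Apply that lemma with $p=B^{-2}$ and $\gamma=1$. The conclusion can fail only if $Z\ge2$, while $\E Z\le11/B+6\beta$. Markov's inequality finishes the proof.

(b) Let $r_0=\rho(k,\eps)-d^{-1/2}$, which we may assume is positive. As $x'_\pm$ range over all $r_0$-perturbations, the functionals $q\mapsto\E q(x'_+)-\E q(x'_-)$ form a convex subset of the dual of $(\cP_k,\|\cdot\|_\infty)$. This subset misses the ball of radius $\eps$. By separation, some $q$ with $\|q\|_\infty=1$ satisfies $\inf\E q(x'_+)-\sup\E q(x'_-)\ge\eps$. After subtracting a constant, $\|q\|_\infty\le2$ and $\E\,yq(x'_y)\ge\eps/2$ for both labels and all $r_0$-perturbations.

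Let $h_y(x)=\min\{yq(x'):x'\in\bS,\ \|x'-x\|\le r_0\}$. A measurable choice of minimizer gives $\E h_y(x_y)\ge\eps/2$. Since $h_y\le2$, the set $S_y=\{h_y\ge\eps/4\}$ has probability at least $\eps/8$. By \eqref{eq:expand}, with probability at least $1-\eps$ the point $x_y$ lies within $C\log(1/\eps)/\sqrt d$ of $S_y$. So $f=8q/\eps$ has $L^1_r(f)\le\eps$ for the stated radii.

Take for $\Phi$ an orthonormal basis of $\cP_k$ under the uniform measure, divided by $\sqrt{\dim\cP_k}$. Then $\|\Phi(x)\|=1$ by rotation invariance. So $\{f\in\cP_k:\|f\|_\infty\le16/\eps\}$ is lazy with size $16(d+1)^{k/2}/\eps$ and remainder $0$.

If the classes are symmetric, then $q(-x)$ satisfies the same inequalities in expectation as $q(x)$. We may therefore replace $q$ by its even part before defining $h_y$, and then apply Lemma~\ref{lem:net}(ii).
\end{proof}

We use standard facts about spherical harmonics \cite{groemer}. For each degree $n$ there is a vector $Y_n(x)$ of harmonics of degree $n$ with $\langle Y_n(x),Y_n(x')\rangle=P_n(x^\top x')$. Here $P_n$ is the Gegenbauer polynomial with $P_n(1)=1$. Laplace's formula reads
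\begin{equation}\label{eq:laplace}
P_n(t)=\E\big(t+\mathrm is\sqrt{1-t^2}\big)^n,
\end{equation}
where $s$ is a coordinate of a uniform unit vector in $\R^{d-1}$. If $\phi=\sum_n\phi_n$ is the harmonic expansion of $\phi\in L^2(\bS)$, then
\begin{equation}\label{eq:schur}
\E_U[\phi(Ux)\phi(Ux')]=\sum_n\|\phi_n\|_{L^2}^2P_n(x^\top x').
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:obs}]
Let $D(U)=\|\E\Phi(Ux'_+)-\E\Phi(Ux'_-)\|$, where the expectations are over the data. Apply \eqref{eq:schur} to each coordinate of $\Phi$ and sum. Since $\|\Phi\|\le1$,
\[
\E_UD(U)^2\le\sup_n\|\E Y_n(x'_+)-\E Y_n(x'_-)\|^2 .
\]
For $n\le k$ the norm on the right is at most $\eps$. Indeed, for each unit vector $e$, the function $\langle e,Y_n\rangle$ lies in $\cP_k$ and is bounded by $1$.

For $n>k$, let $t$ be the inner product of two independent copies of $x'_y$. It is within $2r$ of the inner product of two independent copies of $x_y$. Conditioning on one copy and using \eqref{eq:conc} gives $\|t\|_{L^k}\le\mu+2r+Ck/\sqrt d$. Also $\|s\|_{L^k}\le C\sqrt{k/d}$. The base in \eqref{eq:laplace} has modulus at most $\min\{1,|t|+|s|\}$, so
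\[
\|\E Y_n(x'_y)\|^2=\E P_n(t)\le\E(|t|+|s|)^k\le(\mu+2r+Ck/\sqrt d)^k .
\]
Hence $\E_UD(U)\le\eps'$. Put $e_y=\E\,\cE(Ux'_y)$, so that $\E_Ue_y\le\beta$, and define
\[
Z=BD(U)+8pB+3(e_++e_-).
\]

Now let $f$ and $\gamma$ be as in the statement. Let $S_y$ be the set of points within distance $r$ of some $x'\in\bS$ with $yf(x')\le\gamma$. If $\bP(x_y\in S_y)\ge p$ for some $y$, then \eqref{eq:expand} gives $L^\gamma_{r'}(f)\ge(1-p)/2$, contrary to the hypothesis. So $\bP(yf(x'_y)\le\gamma)<p$ for both labels. Since $|f(x)|\le B+\cE(Ux)$, it follows that $\E(\gamma-yf(x'_y))_+\le2pB+e_y$. Also $\sum_y\E\,yf(x'_y)\le BD(U)+e_++e_-$. Using $|t|=t+2(-t)_+$, we conclude that
\[
2\gamma+\sum_y\E|yf(x'_y)-\gamma|=\sum_y\E\,yf(x'_y)+2\sum_y\E(\gamma-yf(x'_y))_+\le Z.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
Let $f_0=f(\cdot\,;a,W_0)$. The contraction inequality for Rademacher averages gives $\E\|f_0\|_\infty\le2\,\E\|m^{-1/2}\sum_sa_sw_{s,0}\|\le2\sqrt d$. So $\|f_0\|_\infty\le d$ with probability at least $1-2/\sqrt d$.

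(i) Take $\Phi(x)=\big(f_0(x)/d,\ \nabla_Wf(x;a,W_0)\big)/\sqrt2$ and $\theta=\sqrt2\,(d,\ W-W_0)$. On the event above, $\|\Phi\|\le1$ and $\|\theta\|\le2C_0$. Put $V=C_0/\sqrt m$. Linearizing $\sigma(w_s^\top x)$ at $w_{s,0}$ causes an error of at most $V$, and no error unless $|w_{s,0}^\top x|\le V$. So we may take $\cE(x)=\frac{C_0}m\sum_s\one[|w_{s,0}^\top x|\le V]$, whose expectation is at most $C_0V$.

(ii) Expand $q=\sum_{2n\le k}q_{2n}$ in harmonics. The harmonics of degree $2n$ have dimension at most $d^{2n}$, so $\|q_{2n}\|_\infty\le d^n\|q\|_\infty$. For $u$ uniform on $\bS$, the Funk--Hecke formula for the cosine transform \cite{groemer} gives
\[
\E_u[q_{2n}(u)\sigma(u^\top x)]=\frac{\lambda_n}2q_{2n}(x),\qquad\lambda_n=\E|u_1|\prod_{i=0}^{n-1}\frac{1-2i}{d+1+2i}.
\]
In particular $|\lambda_n|\ge(2d)^{-n-1}$. Thus $h=6d\sum_nq_{2n}/\lambda_n$ satisfies $\E_u[h(u)\sigma(u^\top x)]=3dq(x)$ and $\|h\|_\infty\le C_0/2$.

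Let $u_s=w_{s,0}/\|w_{s,0}\|$ and $\chi_s=\one[\|w_{s,0}\|\ge1]/\bP(\|w_{s,0}\|\ge1)\le2$. These are independent. Set $w_s=w_{s,0}+a_s\chi_sh(u_s)u_s/\sqrt m$. Each neuron moves by at most $C_0/\sqrt m\le1$, so none reverses its direction, and
\[
f(x;a,W)=f_0(x)+\frac1m\sum_s\chi_sh(u_s)\sigma(u_s^\top x).
\]
The last term has mean $3dq(x)$. By symmetrization and contraction, its expected uniform deviation from this mean is at most $4C_0/\sqrt m\le4$. So the deviation is at most $d$ with probability at least $1-4/d$.
\end{proof}

\subsection{Matching moments}

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
We drop the index $y$. Let $D=|\,\|z\|-1|+\|z'-z\|$, so that $\|D\|_{L^{4k}}\le C_1\Delta$. Let $\tilde x=z'/\|z'\|$, or any unit vector if $z'=0$. Then $\|\tilde x-x\|\le2D$. Put $x'=\tilde x$ if $D\le e^4C_1\Delta$, and $x'=x$ otherwise. This is a $C\Delta$-perturbation, and $\bP(x'\ne\tilde x)\le e^{-16k}$.

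Let $q\in\cP_k$ with $\|q\|_\infty\le1$. On $\bS$, the even and odd parts of $q$ each coincide with a homogeneous polynomial of degree at most $k$ that is bounded by $1$. Let $H$ be one of these, of degree $n$. Put $u=\|z'\|^2-1$, so that $|u|\le2D+D^2$ and $\|u\|_{L^{2k}}\le C\Delta$. Let $R(u)$ be the Taylor polynomial of degree $k-1$ of $(1+u)^{-n/2}$. Then $H(z')R(u)$ is a polynomial in $z'$ of degree at most $3k$, so its mean is the same for both classes. By homogeneity,
\[
|H(\tilde x)-H(z')R(u)|\le|1-(1+u)^{n/2}R(u)| .
\]
Cauchy's estimate on $|u|=1/2$ bounds the $i$-th Taylor coefficient of $(1+u)^{-n/2}$ by $2^{k+i}$. For $|u|\le1/4$, summing the tail of the series bounds the right side by $(C|u|)^k$. For $|u|>1/4$, we have $1+u\le5|u|$ and $|R(u)|\le k2^k(8|u|)^k$, which bounds it by $(C|u|)^{2k}$. Taking expectations gives
\[
|\E q(x'_+)-\E q(x'_-)|\le(C\Delta)^k+4e^{-16k}\le e^{-11k}.\qedhere
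\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cum}]
Let $K=3k$, let $s$ be the maximum in the statement, and let $R=2Ks$. If $s=0$, take $z'_\pm=z_\pm$. Otherwise we construct $z'_\pm$ as follows.

V.~Markov's coefficient inequality gives $|q^{(n)}(0)|\le K^n\max_{[-1,1]}|q|$ for univariate $q$ of degree at most $K$. By the Hahn--Banach theorem, there is a signed measure $\nu_n$ on $[-1,1]$, of total variation at most $K^n/n!$, with $\int t^l\,d\nu_n=\one[l=n]$ for $0\le l\le K$. Take an optimal decomposition $\kappa_n(z_+)-\kappa_n(z_-)=\sum_ic_{n,i}v_{n,i}^{\otimes n}$. Push $c_{n,i}R^{-n}\nu_n$ forward by $t\mapsto Rtv_{n,i}$, and sum over $i$ and $1\le n\le K$. The result is a signed measure $\nu$ on the ball of radius $R$, with
\[
\int u^{\otimes n}d\nu(u)=\kappa_n(z_+)-\kappa_n(z_-)\quad(1\le n\le K),\qquad|\nu|(\R^d)\le\sum_{n\ge1}(Ks/R)^n=1 .
\]
Write $\nu=\nu^+-\nu^-$ for its Jordan decomposition. Obtain $z'_\pm$ from $z_\pm$ by adding the sum of the points of an independent Poisson process with intensity $\nu^\mp$. This adds $\int u^{\otimes n}d\nu^\mp$ to the $n$-th cumulant. So $z'_+$ and $z'_-$ have equal cumulants, and hence equal moments, up to order $K$.

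The number of points is Poisson with mean at most $1$, so $\|z'_y-z_y\|_{L^{4k}}\le CkR$. Lemma~\ref{lem:norm} now applies unless $\Delta>c$, in which case the claim follows from $\rho\le2$.
\end{proof}

For independent components we start with one coordinate.

\begin{lemma}\label{lem:1d}
Let $K\ge1$ be an integer, let $\ell\ge1$, and let $I=\{0,\frac12,1,2,\dots,K\}$. There is a signed measure $\nu=\sum_{n\in I}\frac{b_n}2(\delta_{n\ell}+\delta_{-n\ell})$ with the same moments of orders $0,\dots,K$ as $\pi_+-\pi_-$, and
\[
|b_n|\le C\ell^{-j}(1+n)^{-4}e^{-n^2/(2K)}.
\]
\end{lemma}

\begin{proof}
Let $(H_n)_{n\in I}$ be the Lagrange basis for the nodes $\{n^2:n\in I\}$, and set
\[
b_n=\int H_n(t^2/\ell^2)\,d(\pi_+-\pi_-)(t).
\]
The even moments match by interpolation, and the odd ones vanish. For an integer $1\le n\le K$,
\[
H_n(v)=\frac{v(v-1/4)}{n^2(n^2-1/4)}\prod_{\substack{1\le i\le K\\ i\ne n}}\frac{1-v/i^2}{1-n^2/i^2},
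\]
and
\[
\prod_{\substack{1\le i\le K\\ i\ne n}}\Big|1-\frac{n^2}{i^2}\Big|^{-1}=\frac{2(K!)^2}{(K-n)!\,(K+n)!}=2\prod_{i=1}^n\Big(1-\frac n{K+i}\Big)\le2e^{-n^2/(2K)} .
\]
The two remaining basis polynomials are $H_0(v)=(1-4v)\prod_{i=1}^K(1-v/i^2)$ and $H_{1/2}(v)=4v\prod_{i=1}^K\frac{1-v/i^2}{1-1/(4i^2)}$. In the latter, the product of the denominators is at least $2/\pi$. So for every $n\in I$, the coefficients of $H_n(t^2)$ are bounded in absolute value by those of
\[
C(1+n)^{-4}e^{-n^2/(2K)}\,(1+t^2)^2\prod_{i\ge1}\Big(1+\frac{t^2}{i^2}\Big).
\]
The infinite product equals $\sinh(\pi t)/(\pi t)$, so this function is integrable under $\pi_\pm$. In $b_n$, the terms of degree below $j$ in $t$ cancel, and each remaining term carries a factor of at most $\ell^{-j}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:match}]
Let $K=3k$ and $\ell=(d/K^2)^{1/j}$, and take $\nu$ from Lemma~\ref{lem:1d}. Since $k\le c\sqrt d$, we have $\ell\ge1$ and $p:=|\nu|(\R)\le C\ell^{-j}\le1/2$. Define
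\[
\pi_+^\theta=(1-\theta p)\pi_++\theta|\nu|,\qquad
\pi_-^\theta=(1-\theta p)\pi_-+\big[(1-\theta p)\nu+\theta|\nu|\big].
\]
For $\theta\in[1,2]$ the bracket is a nonnegative measure. So both are probability measures, and they have equal moments up to order $K$.

\emph{The cost.} Fix $\theta\in[1,2]$. We obtain $\xi'\sim(\pi_y^\theta)^{\otimes d}$ from $\xi\sim\pi_y^{\otimes d}$ by keeping each coordinate with probability $1-\theta p$, and otherwise replacing it by an independent value. A replacement by $\pm n\ell$ has probability at most $3|b_n|$, and in that case $D_i:=(\xi'_i-\xi_i)^2\le2\xi_i^2+2n^2\ell^2$. Let $\lambda=1/(8K\ell^2)$. Since $\E(1+\xi_i^2)e^{\xi_i^2/4}<\infty$,
\[
\E e^{\lambda D_i}-1\le\lambda\,\E D_ie^{\lambda D_i}\le C\lambda\sum_{n\in I}|b_n|(1+n^2\ell^2)e^{n^2/(4K)}\le C\lambda\ell^{2-j}\le\frac{CK}d .
\]
By independence, $\E\exp(\lambda\|\xi'-\xi\|^2)\le e^{CK}$. Therefore
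\begin{equation}\label{eq:cost}
\|\xi'-\xi\|_{L^{4k}}\le C\sqrt{K/\lambda}\le CK\ell=C\sqrt d\,(K/\sqrt d)^{1-2/j}.
\end{equation}

\emph{Leaving the input unchanged.} Write $\Pi_y^\theta=(\pi_y^\theta)^{\otimes d}$. A monomial of degree at most $K$ involves at most $K$ coordinates, so its mean under $\Pi_+^\theta$ is a polynomial in $\theta$ of degree at most $K$. Let $\theta_i=1+i/K$ for $0\le i\le K$, and let $c_i$ be the Lagrange coefficients for extrapolating from these nodes to $\theta=0$. Then $\sum_ic_i=1$ and
\[
\sum_i|c_i|\le\sum_i\frac{(2K)^K}{i!\,(K-i)!}\le(4e)^K .
\]
Consequently the two nonnegative measures
\[
\pi_+^{\otimes d}+\sum_{c_i<0}|c_i|\,\Pi_+^{\theta_i}\qquad\text{and}\qquad\sum_{c_i>0}c_i\,\Pi_-^{\theta_i}
\]
have equal moments up to order $K$, and equal mass of at most $(4e)^K$. Normalize them to probability measures. Repeat the construction with the labels exchanged, and mix the two outcomes equally. We obtain couplings that match moments up to order $K$, satisfy \eqref{eq:cost}, and leave each class unchanged with probability at least $\frac12(4e)^{-3k}\ge e^{-8k}$, independently of the input. Now apply Lemma~\ref{lem:norm} to $z'=\xi'/\sqrt d$.
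\end{proof}

\subsection{The sharp law}

\begin{proof}[Proof of Theorem~\ref{thm:ica}]
(a) The statement about $L^1_r$ follows from Theorem~\ref{thm:main}(a) and Lemma~\ref{lem:match}. For $L_r$, use Lemma~\ref{lem:match} with $k=\lceil\log B\rceil$. Here $\mu=0$, so $\eps'\le3e^{-11k}$ in Lemma~\ref{lem:obs} once the constant in $B\le e^{c\sqrt d}$ is small enough. With $p=B^{-11}$ we get $\E Z\le11B^{-10}+6\beta$. The radius $r'$ of that lemma is at most $C(\log B/\sqrt d)^{1-2/j}$. If some $f\in\cF_U$ has $\E|f(x)|\ge1/B$ and $L_{r'}(f)<1/2-1/B$, then
\[
Z\ge\sum_y\E|f(x'_y)|\ge2e^{-8k}\,\E|f(x)|\ge2e^{-8}B^{-9}.
\]
By Markov's inequality, this has probability at most $C(B^{-1}+B^9\beta)$.

(b) Let $n$ be the largest odd integer below $c\log B/\log d$, so that $1\le n\le c\sqrt d$. Put $\ell=(d/n^2)^{1/j}$ and $R=n\ell$. Then $R^2=d\ell^{2-j}$ and $d^{1/j}\le R\le\sqrt d$, and $\ell$ is large when $c$ is small. With $T_n$ the Chebyshev polynomial, define an even polynomial $\psi$ by
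\[
\psi''(t)=T_n(t/R)^{j-2},\qquad\psi(0)=\psi'(0)=0 .
\]
As $n$ is odd, $|T_n(s)|=|\sin(n\arcsin s)|$ on $[-1,1]$. So for $|t|\le R$,
\begin{equation}\label{eq:cheb}
0\le\psi''(t)\le\min\{1,(t/\ell)^{j-2}\},\qquad|\psi''(t)-(t/\ell)^{j-2}|\le C(t/\ell)^j .
\end{equation}
The last bound follows from Taylor expansion when $|t|\le\ell$, and from the first bound otherwise.

Let $m_\pm$ be the $j$-th moments of $\pi_\pm$, and assume by symmetry that $m_+>m_-$. All moments of $\pi_\pm$ are finite and the tails are sub-Gaussian. So with probability $1-d^{-\omega(1)}$, a sample $\xi\sim\pi_y^{\otimes d}$ satisfies
\begin{gather*}
\max_i|\xi_i|\le R/2,\qquad\big|\|\xi\|-\sqrt d\big|\le\log d,\\
\Big|\frac1d\sum_i\xi_i^j-m_y\Big|\le\frac{m_+-m_-}8,\qquad\frac1d\sum_i(1+\xi_i^2)^j\le C .
\end{gather*}
Let $\Psi(\xi)=\sum_i\psi(\xi_i)$. For such $\xi$, and for $\|\delta\|\le c_1R$ with $c_1\le1/2$, \eqref{eq:cheb} gives
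\begin{gather*}
\Big|\Psi(\xi)-\frac{R^2}{j(j-1)}\cdot\frac1d\sum_i\xi_i^j\Big|\le\frac{CR^2}{\ell^2},\\
|\Psi(\xi+\delta)-\Psi(\xi)|\le C\ell^{2-j}\sqrt d\,\|\delta\|+\tfrac12\|\delta\|^2\le Cc_1R^2 .
\end{gather*}
Choose $c_1$ small, and set $q(x)=\Psi(\sqrt d\,x)-R^2(m_++m_-)/(2j(j-1))$. Then $yq(x')\ge cR^2>1$ for every $x'$ within
\[
\frac{c_1R}{2\sqrt d}=\frac{c_1}2\Big(\frac n{\sqrt d}\Big)^{1-2/j}
\]
of $x=\xi/\|\xi\|$. The polynomial $q$ is even and has degree at most $jn$. Since $|T_n(s)|\le(1+2|s|)^n$, we have $\|q\|_\infty\le d^{Cn}$. Lemma~\ref{lem:net}(ii) with $C_0=B$ completes the proof.
\end{proof}

\subsection{Feature learning}

\begin{lemma}\label{lem:J}
The function $J$ is positively homogeneous of degree one and invariant under signed permutations. For $v\ne0$, $\|\nabla J(v)\|\le1$ and $\|\nabla^2J(v)\|_{\rm op}\le C/\|v\|$. There are constants $\Gamma\ne0$ and $\epsilon_0>0$ such that, for $u\in\bS$ with $M:=\max_i|u_i|\le\epsilon_0$,
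\[
J(u)=\frac\Gamma j\big(1+O(M^2)\big)\sum_iu_i^j,\qquad\partial_iJ(u)=u_i\big(\lambda(u)+\Gamma u_i^{j-2}+O(M^j)\big),
\]
where $\lambda(u)$ does not depend on $i$.
\end{lemma}

\begin{proof}
Homogeneity and invariance are clear, and the gradient bound follows from $\E\xi\xi^\top=I$. Write $\xi_y=\xi^0_y+\varrho_yg$, with $\xi_y^0$ bounded, $\varrho_y>0$ and $g$ standard Gaussian. Then $\E\sigma(v^\top\xi_y)=\E\,G(v^\top\xi_y^0,\varrho_y\|v\|)$, where $G(s,t)=\E\sigma(s+tg_1)$. The first derivatives of $G$ are bounded, and its second derivatives are $O(1/t)$. Since $\E\xi_y^0\xi_y^{0\top}\preceq I$, the Hessian bound follows.

Let $\phi_y$ be the characteristic function of $\pi_y$, and let $F_y=\prod_i\phi_y(tu_i)$. By symmetry and the identity $|s|=\frac2\pi\int_0^\infty t^{-2}(1-\cos st)\,dt$,
\[
J(u)=\frac1{2\pi}\int_0^\infty\frac{F_--F_+}{t^2}\,dt .
\]
The Gaussian component gives $|\phi_y(s)|\le e^{-cs^2}$, and also $|\phi_y'(s)|\le|s|$. So $|F_y|\le e^{-ct^2}$ and, for $M\le1/2$, $|\partial_iF_y|\le t^2|u_i|e^{-ct^2}$. Hence we may differentiate under the integral. Moreover, the range $t>M^{-1/4}$ contributes $O(M^{j+2})$ to $J$ and $O(|u_i|M^j)$ to $\partial_iJ$. Both are within the claimed errors, as $M^j\le\sum_iu_i^j$.

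Near zero, $\psi_y=\log\phi_y$ is even and analytic. It satisfies $\psi_y(s)=-s^2/2+O(s^4)$ and $(\psi_--\psi_+)(s)=bs^j+O(s^{j+2})$ with $b\ne0$. Also $\sum_iu_i^4\le M^2$ and $\sum_iu_i^j\le M^{j-2}$. So for $t\le M^{-1/4}$,
\[
F_y=e^{-t^2/2}\big(1+O(t^4M^2)\big),\qquad F_--F_+=bt^je^{-t^2/2}\big(1+O((1+t^j)M^2)\big)\sum_iu_i^j,
\]
and
\begin{align*}
\partial_i(F_--F_+)&=t(\psi_-'-\psi_+')(tu_i)\,F_-+t\psi_+'(tu_i)\,(F_--F_+)\\
&=jbt^ju_i^{j-1}e^{-t^2/2}-t^2u_i(F_--F_+)+O\big(|u_i|M^jt^j(1+t^4)e^{-t^2/2}\big).
\end{align*}
Integration gives both expansions, with $\Gamma=\frac{jb}{2\pi}\int_0^\infty t^{j-2}e^{-t^2/2}dt$. The middle term gives $u_i\lambda(u)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flow}]
Let $u=v/\|v\|$. By homogeneity, $\nabla J(v)=\nabla J(u)$ and $u^\top\nabla J(u)=J(u)$. Also $\dot u=(I-uu^\top)\dot v/\|v\|$. So whenever $\|v\|\ge1/4$,
\begin{equation}\label{eq:mono}
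\frac d{dt}aJ(v)\ge-\zeta,\qquad\frac d{dt}aJ(u)\ge-4\zeta,\qquad\Big|\frac d{dt}\|v\|-aJ(u)\Big|\le\zeta .
\end{equation}
We have $|J(v)|\le2$ at time $0$ and whenever $\|v\|\le1/4$. The first inequality therefore gives $aJ(v(T))\ge-3$.

Now let $a=a_*:=\operatorname{sign}\Gamma$, and let $v(0)$ be good, with its first coordinate the largest. Shrink $\epsilon_0\le1/2$ so that the $O(M^2)$ terms in Lemma~\ref{lem:J} and in \eqref{eq:ratio} below are at most $1/4$ in absolute value. Put $M=\max_i|u_i|$, $\vartheta_i=v_i/v_1$ and $\vartheta=\max_{i\ge2}|\vartheta_i|$. Let $t_1$ be the first time at which $M=\epsilon_0$, $\vartheta=1$, $\|v\|=1/4$ or $t=T$. We show that the first of these events occurs, and that $t_1\le T/2$.

Up to time $t_1$ we have $aJ(u)>0$, so $\|v\|\ge1/2-\zeta T>1/4$. Also $M=|u_1|\ge d^{-1/2}$. Introduce the clock $d\tau=|\Gamma|M^{j-2}dt/\|v\|$. The term $\lambda(u)$ cancels in the derivative of $\vartheta_i$, and Lemma~\ref{lem:J} gives
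\begin{equation}\label{eq:ratio}
\frac{d\vartheta_i}{d\tau}=-\vartheta_i\big(1-\vartheta_i^{j-2}+O(M^2)\big)+O(d^{-2}).
\end{equation}
Since $M^{-2}=1+\sum_{i\ge2}\vartheta_i^2$, this implies $\frac d{d\tau}M^{-2}\ge-4M^{-2}$. So $M^2\le d^{-0.4}$ while $\tau\le0.1\log d$. During this period, \eqref{eq:ratio} gives $d\vartheta/d\tau\le-(1-\vartheta)/2$ almost everywhere on $\{1/2\le\vartheta\le1-1/(2\log d)\}$. Unless $t_1$ comes first, $\vartheta$ therefore falls to $1/2$ by $\tau=2\log\log d$.

From then on, \eqref{eq:ratio} keeps $\vartheta\le1/2$ and gives $d\vartheta/d\tau\le-\vartheta/2+O(d^{-2})$. After a further clock time of $2\log d$ we would have $\vartheta\le1/d$, which is incompatible with $M\le\epsilon_0$. Thus $\vartheta<1$ on $[0,t_1]$, and $\tau(t_1)\le3\log d$.

By \eqref{eq:mono} and $\sum_iu_i^j\le M^{j-2}$, we have $\frac d{d\tau}\log\|v\|\le1$. So $\|v\|\le2d^3$ on $[0,t_1]$, and $t_1\le Cd^{\,2+j/2}\log d\le T/2$. Hence $M=\epsilon_0$ at time $t_1$, and $aJ(u(t_1))\ge2c_0$ with $c_0=|\Gamma|\epsilon_0^j/(4j)$. By \eqref{eq:mono}, on $[t_1,T]$ we have $aJ(u)\ge c_0$, and $\|v\|$ grows at rate at least $c_0/2$. Therefore $aJ(v(T))\ge c_0^2T/4$.
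\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
Take $T$ and $\zeta$ from Lemma~\ref{lem:flow}, and set
\[
h=\frac\zeta d,\qquad N=\frac Th,\qquad\varsigma_0=\frac{\zeta}{mdN},\qquad\eta=\frac{2d\sqrt m\,h}\alpha,\qquad\varsigma=\sqrt d\,h\varsigma_0 .
\]
In the variables $v_s=w_s/\sqrt d$, step \eqref{eq:sgd} reads
\[
v_s\leftarrow v_s+h(a_s\hat g_s+\varsigma_0g_s),\qquad
\hat g_s=\frac1n\sum_{i=1}^n\frac{2y_i}{1+e^{\alpha y_if(z_i;a,W)}}\,\one[v_s^\top\xi_i>0]\,\xi_i,
\]
where $g_s$ is standard Gaussian and $\xi_i=\sqrt d\,z_i$ now denotes the $i$-th example. The \emph{ideal process} is obtained by replacing $\hat g_s$ with $\nabla J(v_s)$.

\emph{Reduction to the ideal process.} Since $\|\hat g_s\|_{L^2}\le2\sqrt d$, the true process satisfies $\E\|v_s\|^2\le CdT^2$ at every step. Also $|2/(1+e^t)-1|\le|t|$ and $f(z;a,W)^2\le\|\xi\|^2\sum_s\|v_s\|^2$. As each batch is fresh,
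\[
\E\|\hat g_s-\nabla J(v_s)\|^2\le2d/n+C\alpha^2mT^2d^3 .
\]
Given the past and the batch, the updates of both processes are Gaussian with the same covariance. By the chain rule, the relative entropy of the true process with respect to the ideal one is at most
\[
\frac{Nm}{2\varsigma_0^2}\Big(\frac{2d}n+C\alpha^2mT^2d^3\Big).
\]
This is at most $d^{-2}$ when $n=1/\alpha=m^{C}$. By Pinsker's inequality, it suffices to prove the theorem for the ideal process. There the neurons are independent and identically distributed, and their law is invariant under signed permutations.

\emph{The gap between the classes.} A Gaussian vector is good with probability at least $c$. To see this, choose $t\le\sqrt{2\log d}$ with $\bP(|g|>t)=1/d$ for $g\sim\mathcal N(0,1)$. Mills' ratio gives $\bP(|g|>t/(1-1/\log d))\ge c/d$. So with constant probability one coordinate exceeds the larger threshold and all the others are at most $t$. The condition involving $d^{-0.4}$ fails with probability $o(1)$.

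Hence the following hold with probability $1-C/d$: all initial norms lie in $[1/2,2]$; a constant fraction of the neurons start good with $a_s=a_*$; and $\varsigma_0\|g_s\|\le\zeta/2$ for all neurons and steps. On this event, interpolate each trajectory linearly with time step $h$. Its speed is at most $2$, so $\|v_s\|\le3T$. By the Hessian bound of Lemma~\ref{lem:J}, it satisfies the hypothesis of Lemma~\ref{lem:flow}. With the final weights, let $F(\xi)=\frac1m\sum_sa_s\sigma(v_s^\top\xi)$. Then
\[
\tfrac12\big(\E F(\xi_+)-\E F(\xi_-)\big)=\frac1m\sum_sa_sJ(v_s)\in[c_2T,\,3T]
\]
for a constant $c_2>0$.

\emph{The Lipschitz constant.} Let $X_s=v_sv_s^\top\one[\|v_s\|\le3T]$. By invariance, $\E X_s$ is a multiple of the identity, so $\E X_s\preceq(9T^2/d)I$. The matrix Chernoff bound \cite{tropp} states that independent $d\times d$ matrices with $0\preceq X_s\preceq RI$ satisfy $\bP(\|\sum_sX_s\|_{\rm op}\ge t)\le d\,2^{-t/R}$ for $t\ge6\|\sum_s\E X_s\|_{\rm op}$. Since $m\ge Cd\log d$, it gives $\|\frac1m\sum_sv_sv_s^\top\|_{\rm op}\le54T^2/d$ with probability $1-C/d$. By Cauchy--Schwarz, $F$ is then $(8T/\sqrt d)$-Lipschitz.

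\emph{Robustness.} By Gaussian concentration for $\xi_y$, with probability at least $1-e^{-cd}$ a test point satisfies
\[
|F(\xi_y)-\E F(\xi_y)|\le c_2T/4,\qquad\big|\|\xi_y\|-\sqrt d\big|\le c_2\sqrt d/64 .
\]
The variance of $F(\xi)$ is $O(T^2)$. So with probability $1-C/n$, the batch average $\hat b/\sqrt m$ is within $c_2T/4$ of the midpoint of the two class means. If $\|x'-x\|\le c_2/64$, then $\|\sqrt d\,x'-\xi_y\|\le c_2\sqrt d/32$, which changes $F$ by at most $c_2T/4$. Therefore
\[
y\hat f(x')=y\big(\sqrt m\,F(\sqrt d\,x')-\hat b\big)\ge\sqrt m\,c_2T/4>0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
We have $f(Ux;a,W)=f(x;a,U^\top W)$, and $U^\top W_0$ has the same law as $W_0$. So $\cF(C_0,m)_U$ has the same law as $\cF(C_0,m)$. Condition on the initialization, and apply Lemma~\ref{lem:net}(i) and Theorem~\ref{thm:ica}(a) with $B=2C_0$. If $m\ge C_0^{24}$, then $B^9\,\E\beta\le C/C_0$. If $m\ge dC_0^4$, then $\E\beta\le d^{-1/2}$. Finally, the logistic loss is $1$-Lipschitz and equals $\log2$ at zero, so the condition on the loss implies $\E|f(x)|\ge1/C_0$.
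\end{proof}

\end{document}
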